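# The Price of Learning a Robustness Margin Is One Surprise: Exact Minimax Risk for Infinite-Horizon Safe Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that learns its disturbance bound from data can always meet a disturbance it has not seen, and per-step risk bounds give no guarantee over an unbounded mission. We ask which closed-loop behaviors can nevertheless be learned while the state stays safe for all time, given only a conservative outer bound on the disturbance. For linear systems with convex constraints, we compute the minimax probability of ever leaving the safe set exactly. It equals the probability that a controller which *knows* the disturbance law fails after a *single* worst-case disturbance. This disturbance strikes at a typical state if the data are independent. It strikes at the worst visited state if the law may depend on the state, however weakly. Hence, a behavior can be learned at arbitrarily small lifetime risk if and only if it tolerates one surprise. We also give a safety filter for nonlinear systems that needs neither the law nor a bound on its drift. With tolerance for $k$ surprises, its lifetime risk is $O((D+\sqrt L+1/M)^k)$, where $D$ measures state dependence, $L$ is the drift rate, and $M$ is the length of a sequential test. We prove a matching lower bound for all controllers.

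## I. Introduction

Robust safety filters guard against every model error in a prescribed set. This set is usually conservative, so it is natural to shrink it using closed-loop data. Trakas, Mirzaeedodangeh, and Lindemann [1] do so with e-values. Their controller starts from a valid fallback margin and deploys a smaller one once a sequential test certifies it. Given a known bound on distribution shift, it keeps the conditional probability of a barrier violation below a fixed level at every step, with high confidence.

What one ultimately needs is that the state never leaves the safe set. Per-step guarantees do not provide this: the bound in [1, Cor. 1] on the probability of an exit within $T$ steps reaches one as $T$ grows. The obstacle appears fundamental. No finite sample excludes a disturbance of small positive probability, and over an infinite horizon such a disturbance will occur.

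We show that learned margins are nevertheless compatible with lifetime safety, and we determine the price. Call a model error outside the learned set a *surprise*. Data cannot rule out a surprise, but they can make it unlikely that the first is quickly followed by a second. A controller that absorbs one surprise and then returns to its fallback is at risk only during the return, regardless of how long it has operated. Conversely, no controller can anticipate the first surprise. We contribute the following:

1. We give exact formulas for the minimax lifetime risk of learning any stationary ergodic behavior of a constrained linear system, under independent errors and under weak closed-loop dependence (Theorem 1). The formulas are lower bounds for all continuous nonlinear systems. They characterize the behaviors that can be learned safely (Corollary 1).
2. We construct a safety filter for nonlinear systems with an infinite-horizon guarantee under dependence and drift of unknown size (Theorem 2). For linear systems, it admits every safely learnable state-input pair, up to an arbitrarily small tolerance (Proposition 1).
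3. We prove that no controller improves on the order of its risk in the dependence, the drift, or the learning time (Theorem 3 and Corollary 2).

### A. Related Work

Learning a disturbance set inside a known conservative one is studied in [2], with a per-step guarantee of recursive feasibility. The confidence supports of [3] require a parametric family of distributions. Sample-based barrier certificates give finite-horizon guarantees [4], which extend to infinite time when a robustly invariant set is reached [5]. Here, the system may operate forever outside every set that is robustly invariant for the known bound. Switching to a backup controller is standard in safety filtering [6], [7], and [8] retreats when observations contradict a learned model. To our knowledge, neither the minimax lifetime risk nor the set of safely learnable behaviors has been determined before.

Several of our tools are borrowed. Strategies that survive $k$ unmodeled disturbances were introduced for finite safety games in [9] and extended in [10]; see also the uncertainty budgets of [11]. These works do not concern learning. Lower bounds by rare contamination go back to [12], and our first formula resembles the gross-error sensitivity of [13]. Splitting the state into a convex combination comes from interpolation-based control [14]. The scale $\sqrt L$ is familiar from tracking drifting concepts [15]. The fallback architecture, the drift model, and the sequential test are adapted from [1].

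## II. Problem Formulation

### A. System, Model Error, and Environments

Consider
$$x_{t+1}=\hat f(z_t)+w_t,\qquad z_t:=(x_t,u_t),\qquad t\in\mathbb N_0,$$
where $x_t\in\mathbb R^n$, $u_t\in\mathcal U$, and the nominal model $\hat f$ is known and continuous. The model error $w_t$ lies in a known set $\mathcal W$ and is observed at time $t+1$. The sets $\mathcal U$, $\mathcal W$, and the safe set $\mathcal C$ are compact. We write $\mathcal Z:=\mathcal C\times\mathcal U$ and let $\mathbb B$ be the closed unit ball. Sums of sets are Minkowski sums.

Controllers are causal and may be randomized. Let $\mathcal F_t$ contain everything known once $u_t$ has been chosen. An *environment* specifies the conditional law $\mu_t$ of $w_t$ given $\mathcal F_t$ as a Borel function of $z_0,\dots,z_t$. For $D,L\in[0,1]$, let $\mathcal E(D,L)$ be the class of environments satisfying
$$d_{\rm TV}(\mu_t,\mu_s)\le D+L(t-s)\qquad\text{for all }s<t. \tag{1}$$
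This is a total-variation analogue of [1, Assumption 2]. The constant $D$ replaces its state and input terms, and $L$ is the drift rate. The *lifetime risk* of a controller is
$$\mathrm{Risk}_{D,L}:=\sup_{\mathcal E(D,L)}\mathbb P(\exists t:\ x_t\notin\mathcal C).$$
We write $\mathbb P_P$ when the errors are i.i.d. with law $P$.

### B. Fallback Controller

**Assumption 1 (Fallback).** There are a known compact set $\mathcal R\subseteq\mathcal C$ containing $x_0$ and a number $\sigma\ge0$ such that every $y\in\mathcal R$ has an input $v$ with $(y,v)$ in
$$\mathcal A_{\mathcal R}:=\{(y,v)\in\mathcal R\times\mathcal U:\ \hat f(y,v)+\mathcal W+\sigma\mathbb B\subseteq\mathcal R\}.$$

The *fallback* applies such inputs and is safe in every environment. Assumption 1 holds throughout. The next assumption is used only where stated.

**Assumption 2 (Linear system).** The map $\hat f$ is affine, the sets $\mathcal C,\mathcal U,\mathcal R$ are convex, and $\sigma>0$.

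### C. Problem Statement

Fix a law $P$ on $\mathcal W$. A probability measure $\nu$ on $\mathcal Z$ is a *regime* for $P$ if some randomized feedback $u_t\sim\pi(\cdot\mid x_t)$ makes $(z_t)$ stationary and ergodic when $z_0\sim\nu$ and the errors are i.i.d. with law $P$. Regimes are the steady behaviors that a controller knowing $P$ can sustain safely.

Let $\nu_T$ be the empirical measure of $z_0,\dots,z_{T-1}$. Let $d_{\rm BL}$ be the largest difference between the integrals of a $1$-Lipschitz function bounded by one. A controller started at $x_0$ *$\varepsilon$-realizes* $\nu$ if
$$\mathbb P_P\Big(\limsup_{T\to\infty}d_{\rm BL}(\nu_T,\nu)\le\varepsilon\Big)\ge1-\varepsilon.$$
Let $r(\nu;D,L,\varepsilon)$ be the infimum of $\mathrm{Risk}_{D,L}$ over these controllers, with $\inf\emptyset:=1$. Thus, the controller must perform when the law is $P$, but its safety is judged in every environment. Define the monotone limits
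$$r_{\rm iid}(\nu):=\lim_{\varepsilon\downarrow0}r(\nu;0,0,\varepsilon),\qquad r_{\rm dep}(\nu):=\lim_{\varepsilon\downarrow0}\lim_{D\downarrow0}r(\nu;D,0,\varepsilon).$$

**Problem 1.** Compute $r_{\rm iid}$ and $r_{\rm dep}$. Design a filter that does not know $P$, $D$, or $L$, permits all regimes for which these risks vanish, and has the smallest possible order of risk under (1).

## III. Exit Probabilities and Resilient Sets

### A. Exit Probabilities Under a Known Law

Set $V_0:=\mathbf 1_{\mathcal C^c}$ and
$$V_{j+1}(x):=\max\Big\{\mathbf 1_{\mathcal C^c}(x),\ \min_{u\in\mathcal U}\int V_j(\hat f(x,u)+w)\,P(dw)\Big\},\qquad V:=\sup_jV_j.$$
The value $V_j(x)$ is the smallest probability of an exit within $j$ steps from $x$ when $P$ is known. It is nondecreasing in $j$.

These functions are lower semicontinuous (l.s.c.). Integration preserves this property by Fatou's lemma. The minimum of an l.s.c. function over the compact set $\mathcal U$ is l.s.c. and is attained by a Borel selector [16, Props. 7.32–7.33]. We also use that a nonnegative l.s.c. function has zero integral exactly when it vanishes on the support of the measure.

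### B. Sets That Tolerate $k$ Surprises

Let $\emptyset\ne S\subseteq\mathcal W$. Set $\mathcal K_{-1}^j:=\mathbb R^n$ for all $j$. For $k\ge0$, set $\mathcal K_k^0:=\mathcal C$ and
$$\mathcal A_k^{j+1}:=\{z\in\mathcal Z:\ \hat f(z)+S\subseteq\mathcal K_k^j,\ \ \hat f(z)+\mathcal W\subseteq\mathcal K_{k-1}^j\},$$
and let $\mathcal K_k^{j+1}$ be the projection of $\mathcal A_k^{j+1}$ onto the state. These sets are compact and decrease in $j$. Denote their intersections over $j$ by $\mathcal A_k(S)$ and $\mathcal K_k(S)$. By compactness, $\mathcal K_k(S)$ is the projection of $\mathcal A_k(S)$, and
$$\mathcal A_k(S)=\{z\in\mathcal Z:\ \hat f(z)+S\subseteq\mathcal K_k(S),\ \ \hat f(z)+\mathcal W\subseteq\mathcal K_{k-1}(S)\}. \tag{2}$$

From $\mathcal K_k(S)$, the state can be kept safe forever if at most $k$ errors fall outside $S$. In particular, $\mathcal K_0(S)$ is the maximal robust controlled invariant set for $S$. Induction on $j$ gives the following facts:

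- $\mathcal A_k(S)$ contains $\mathcal A_{\mathcal R}$ and shrinks as $k$ or $S$ grows.
- $\mathcal A_k(S)$ is convex under Assumption 2.
- $\{V=0\}=\mathcal K_0(\operatorname{supp}P)$.

## IV. Minimax Lifetime Risk

For a regime $\nu$, define
$$\Phi(\nu):=\sup_{w\in\mathcal W}\int V(\hat f(z)+w)\,\nu(dz),\qquad \Psi(\nu):=\sup_{w\in\mathcal W}\ \sup_{z\in\operatorname{supp}\nu}V(\hat f(z)+w).$$
Both describe a controller that knows $P$ and has one error replaced by $w$. The replacement occurs at a random time in $\Phi$ and at the worst time in $\Psi$.

**Theorem 1 (Exact Minimax Risk).** *For every law $P$ on $\mathcal W$ and every regime $\nu$ for $P$, we have $r_{\rm iid}(\nu)\ge\Phi(\nu)$ and $r_{\rm dep}(\nu)\ge\Psi(\nu)$. Under Assumption 2,*
$$r_{\rm iid}(\nu)=\Phi(\nu),\qquad r_{\rm dep}(\nu)=\Psi(\nu).$$

*Proof.* See Appendix B.1. ∎

A minimax problem over all learning controllers and infinite trajectories thus reduces, with no loss in constants, to dynamic programming for one known law. No density or shape condition is placed on $P$.

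The two formulas also isolate the cost of closed-loop dependence, which turns an average over the regime into a maximum. The environments used for this lower bound are time-invariant and Lipschitz in $z_t$, with arbitrarily small Lipschitz constant.

**Corollary 1 (One Surprise).** *Under Assumption 2, the following are equivalent: (i) $r_{\rm iid}(\nu)=0$; (ii) $r_{\rm dep}(\nu)=0$; (iii) $\operatorname{supp}\nu\subseteq\mathcal A_1(\operatorname{supp}P)$.*

*Proof.* See Appendix B.2. ∎

A controller that knows $P$ may use $\mathcal A_0(\operatorname{supp}P)$, and a worst-case design may use $\mathcal A_0(\mathcal W)$. A safe learner obtains exactly the intermediate set $\mathcal A_1(\operatorname{supp}P)$.

*Remark 1.* Suppose that $\mathcal C$ is itself robustly controlled invariant for $\mathcal W$, which corresponds to [1, Assumption 1]. Then $V=\mathbf 1_{\mathcal C^c}$. If some pair in $\operatorname{supp}\nu$ can be pushed out of $\mathcal C$ by some $w\in\mathcal W$, then $r_{\rm dep}(\nu)=1$, also for nonlinear systems. Data therefore help with lifetime safety only when persistent worst-case errors are more dangerous than a single one, as is typical under input limits.

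## V. Learned Margins for Infinite-Horizon Safe Control

The optimal controller in Theorem 1 is tuned to $(P,\nu)$. We now give one filter that works for all laws and all nominal inputs $u_t^{\rm nom}$.

### A. Recovery Certificates and Deployment Guarantee

Let $\widehat{\mathcal W}\subseteq\mathcal W$ be a candidate error set. A *recovery certificate* of order $k\ge1$ and horizon $H\ge1$ consists of a compact set $\mathcal A\subseteq\mathcal Z$, whose state projection $\mathcal K$ contains $\mathcal R$, and a causal backup rule. They must satisfy:

- **(a)** $\hat f(\mathcal A)+\widehat{\mathcal W}\subseteq\mathcal K$.
- **(b)** After any $z\in\mathcal A$ and any $w\in\mathcal W$, the backup trajectory from $\hat f(z)+w$ lies in $\mathcal C$ and is in $\mathcal R$ after $H$ steps, provided at most $k-1$ of these $H$ errors fall outside $\widehat{\mathcal W}$.

These are deterministic conditions on the model. The set $\mathcal A_{\mathcal R}$ always satisfies them, and larger sets give less restrictive filters.

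Fix $k$, $H$, a resolution $\theta>0$, and a test length $M\ge1$. The filter runs in rounds. Round $i$ starts at a time $s_i$ with $x_{s_i}\in\mathcal R$, where $s_1=0$. It freezes the observed errors $O_i:=\{w_t:t<s_i\}$, the candidate $\widehat{\mathcal W}_i:=\mathcal W\cap(O_i+\theta\mathbb B)$, and a recovery certificate $\mathcal A^{(i)}$ for this candidate. Let $\tau_i$ be the first $t\ge s_i$ with $w_t\notin\widehat{\mathcal W}_i$.

1. **Test.** Apply the fallback for $M$ steps. If $\tau_i$ occurs during these steps, start the next round at $\tau_i+1$.
2. **Deploy.** For $s_i+M\le t\le\tau_i$, apply
$$u_t\in\arg\min\{\|u-u_t^{\rm nom}\|:\ (x_t,u)\in\mathcal A^{(i)}\}.$$
This problem is feasible by (a).
3. **Recover.** Apply the backup for $H$ steps, then start the next round.

Step 1 is the e-value test of [1] at its largest admissible gain, where a single exceedance erases the evidence. Let $N$ be the largest number of points of $\mathcal W$ with pairwise distances greater than $\theta$.

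**Theorem 2 (Lifetime Guarantee).** *For all $D,L\in[0,1]$, every environment in $\mathcal E(D,L)$, and every nominal controller, the following holds with probability at least*
$$1-N\Big[H\Big(D+4\sqrt L+\frac1M\Big)\Big]^k.$$
*The state lies in $\mathcal C$ for all $t\in\mathbb N_0$, and the filter is deployed at all but at most $(N+1)(M+H)$ steps.*

*Proof.* See Appendix B.3. ∎

The filter does not use $D$ or $L$, and its certificates do not expire. The evidence of a round is needed only once, at the random time $\tau_i$, where it is controlled by anytime validity. The proof uses (1) only to bound the increase of the exceedance risk $\mu_t(\mathcal W\setminus\widehat{\mathcal W}_i)$.

For linear systems, nearly maximal certificates always exist. Given $\varepsilon\in(0,1)$, set
$$\gamma:=\frac{\sigma}{2\operatorname{diam}\mathcal C},\qquad\theta:=\frac{\varepsilon\sigma}{2},\qquad H:=\Big\lceil\frac{\log(1/\varepsilon)}{\log(1+\gamma)}\Big\rceil. \tag{3}$$

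**Proposition 1 (Nearly Maximal Certificates).** *Let Assumption 2 hold and use (3). For every nonempty $O\subseteq\mathcal W$ and $k\ge1$, the set $(1-\varepsilon)\mathcal A_k(O)+\varepsilon\mathcal A_{\mathcal R}$, with a suitable backup, is a recovery certificate of order $k$ and horizon $H$ for $\mathcal W\cap(O+\theta\mathbb B)$.*

*Proof.* See Appendix B.4. ∎

The first round has $O_1=\emptyset$ and ends at once, so it needs no certificate. If all errors lie in an unknown set $S$, then $\mathcal A_k(O_i)\supseteq\mathcal A_k(S)$ in later rounds. Every pair of $\mathcal A_k(S)$ is then within $\varepsilon\operatorname{diam}\mathcal Z$ of an admitted pair. With $k=1$ and $M\ge NH/\delta$, one filter therefore approaches the limit in Corollary 1 for all $P$ simultaneously, with $\mathrm{Risk}_{0,0}\le\delta$.

### B. Optimality Under Dependence and Drift

**Theorem 3 (Converse).** *Let $S=\operatorname{supp}P$ and $k\ge0$, and let $\mathcal T\subseteq\mathcal Z\setminus\mathcal A_{k+1}(S)$ be nonempty and compact. There is $c>0$ such that, for every controller, all $D,L\in[0,1]$, and all $T\ge1$,*
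$$\mathrm{Risk}_{D,L}\ \ge\ c\,\varphi_T\Big(D+\sqrt L+\frac1T\Big)^k,\qquad \varphi_T:=\frac1T\sum_{t<T}\mathbb P_P(z_t\in\mathcal T,\ x_0,\dots,x_t\in\mathcal C).$$

*Proof.* See Appendix B.5. ∎

For $k\ge1$, a controller with lifetime risk $\delta$ thus needs on the order of $\delta^{-1/k}$ steps before it can have spent a fixed fraction of its time in $\mathcal T$. This matches the test length in Theorem 2. The dependence on $D$ and $L$ matches as well.

**Corollary 2 (Sharp Order).** *Let Assumption 2 hold, $S=\operatorname{supp}P$, and $k\ge1$. Let $\nu$ be a regime whose support lies in $\mathcal A_k(S)$ but not in $\mathcal A_{k+1}(S)$. For every sufficiently small $\varepsilon_0>0$, there are $c,C>0$ such that, for all $D,L\in[0,1]$,*
$$c\,(D+\sqrt L)^k\le r(\nu;D,L,\varepsilon_0)\le C\,(D+\sqrt L)^k.$$

*Proof.* See Appendix B.6. ∎

*Remark 2.* The constants are not optimized, and $N$ can be exponential in the dimension of $\mathcal W$. The upper bound is informative only for small $D$ and $L$. For nonlinear systems, we do not claim that recovery certificates can always approach $\mathcal A_k(S)$.

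## VI. Analytical Example

Consider $x_{t+1}=2x_t+u_t+w_t$ with $\mathcal C=[-2,2]$, $\mathcal U=[-1,1]$, and $\mathcal W=[-0.4,0.4]$. Both assumptions hold with $\mathcal R=[-0.5,0.5]$ and $\sigma=0.1$. Let $P$ be uniform on $S=[-0.1,0.1]$. Then $\mathcal K_k(S)=[-b_k,b_k]$ with $b_0=0.9$ and $2b_k-1+0.4=b_{k-1}$, so $b_k=0.6+0.3\cdot2^{-k}$.

Let $\Xi:=\sum_{t\ge0}2^{-t-1}w_t$, which has a continuous symmetric law on $[-0.1,0.1]$. From $x>0.9$, every controller diverges if $x-1+\Xi>0$. If $x-1+\Xi<0$, the input $u=-1$ reaches $\mathcal K_0(S)$ safely. By symmetry, $V(x)=\mathbb P(\Xi<|x|-1)$.

For a set point $p\in[0,0.8]$, the feedback $u=p-2x$ defines a regime with $\hat f(z)=p$. A controller that knows $P$ can hold any of these set points forever, while a worst-case design can hold only $p\le0.2$. Theorem 1 gives the risk of learning them.

| Set point | $r_{\rm iid}=r_{\rm dep}$ |
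|---|---|
| $0\le p\le0.5$ | $0$ |
| $0.5<p<0.7$ | $\mathbb P(\Xi<p-0.6)$ |
| $0.7\le p\le0.8$ | $1$ |

By Corollary 2, the risk has order $(D+\sqrt L)^k$ when $0.6\cdot2^{-k-1}<p-0.2\le0.6\cdot2^{-k}$ with $k\ge1$. To separate the two formulas, choose $p=0.6$ with probability $q>0$ and $p=0.5$ otherwise, independently at each step. Then $r_{\rm iid}=q/2$, whereas $r_{\rm dep}=1/2$.

## Appendix A. Interpolation With the Fallback

The following lemma lets the system join, follow, and leave a simulated trajectory.

**Lemma 1.** *Let Assumption 2 hold and use (3). Let $\lambda,\lambda_+\in[\varepsilon,1]$ satisfy $(1+\gamma)^{-1}\le\lambda_+/\lambda\le1+\gamma$. Let $z=(1-\lambda)z'+\lambda(y,v)$ with $z'\in\mathcal Z$ and $(y,v)\in\mathcal A_{\mathcal R}$. If $w\in\mathcal W$ and $x'_+\in\mathcal C$ satisfy $\|\hat f(z')+w-x'_+\|\le\theta$, then*
$$\hat f(z)+w=(1-\lambda_+)x'_++\lambda_+y_+\qquad\text{for some }y_+\in\mathcal R.$$

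*Proof.* Put $e:=\hat f(z')+w-x'_+$ and $\tilde y:=\hat f(y,v)+w$, so that $\tilde y+\sigma\mathbb B\subseteq\mathcal R$. Since $\hat f$ is affine, the identity holds with
$$y_+=\tilde y+\frac{(1-\lambda)e+(\lambda_+-\lambda)(x'_+-\tilde y)}{\lambda_+}.$$
Moreover, $\|y_+-\tilde y\|\le\theta/\varepsilon+\gamma\operatorname{diam}\mathcal C=\sigma$. ∎

By convexity, $z\in\mathcal Z$ and the next state lies in $\mathcal C$. Both $\lambda_+$ and $x'_+$ may be chosen after observing $w$. The weight can move between $1$ and $\varepsilon$, in either direction, in $H$ steps.

## Appendix B. Proofs of the Main Results

### B.1. Proof of Theorem 1

For the lower bounds, suppose that $\mu_t\ge(1-\eta)P$ at all times. By induction on $j$, every controller at a state $x$ then exits within $j$ steps with conditional probability at least
$$(1-\eta)^jV_j(x). \tag{4}$$

**Lower bound on $r_{\rm iid}$.** Fix $w\in\mathcal W$, an integer $j$, and a Lipschitz function $\psi$ on $\mathbb R^n\times\mathcal U$ with $0\le\psi\le V_j(\hat f(\cdot)+w)$. Take a controller that $\varepsilon$-realizes $\nu$.

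Generate i.i.d. errors with law $P$, and replace each by $w$ independently with probability $\eta$. The first replacement time $\tau$ is geometric and independent of the run without replacements. The two runs have the same pairs $z_0,\dots,z_\tau$. Applying (4) at time $\tau+1$ gives
$$\mathrm{Risk}_{0,0}\ge(1-\eta)^j\,\mathbb E_P\sum_{t\ge0}\eta(1-\eta)^t\psi(z_t).$$
The lower limit of the Abel means of a bounded sequence is at least that of its Cesàro means. Letting $\eta\downarrow0$ and using Fatou's lemma yields
$$\mathrm{Risk}_{0,0}\ge(1-\varepsilon)\Big(\int\psi\,d\nu-\varepsilon\max\{1,\operatorname{Lip}\psi\}\Big).$$
Hence $r_{\rm iid}(\nu)\ge\int\psi\,d\nu$. The l.s.c. function $V_j(\hat f(\cdot)+w)$ is an increasing limit of such functions $\psi$. Monotone convergence, first in $\psi$ and then in $j$, gives $r_{\rm iid}(\nu)\ge\Phi(\nu)$.

**Lower bound on $r_{\rm dep}$.** Let $0\le a<\Psi(\nu)$. There are $w$, $j$, and $z^*\in\operatorname{supp}\nu$ such that $V_j(\hat f(\cdot)+w)>a$ on a ball around $z^*$. Let $\chi$ be a Lipschitz function with values in $[0,1]$ that vanishes outside this ball and has $\chi(z^*)=1$. Then $\int\chi\,d\nu>0$. For small $\varepsilon$, every controller that $\varepsilon$-realizes $\nu$ therefore satisfies
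$$\mathbb P_P\Big(\sum_t\chi(z_t)=\infty\Big)\ge1-\varepsilon.$$

Now replace $w_t$ by $w$ with probability $\eta\chi(z_t)$, where $0<\eta\le D$. This environment lies in $\mathcal E(D,0)$. Given the run without replacements, the probability of no replacement is $\prod_t(1-\eta\chi(z_t))$. A replacement thus occurs with probability at least $1-\varepsilon$, and it occurs inside the ball. By (4),
$$\mathrm{Risk}_{D,0}\ge(1-\varepsilon)(1-\eta)^ja.$$
Let $\eta$, then $D$, then $\varepsilon$ tend to zero, and let $a\uparrow\Psi(\nu)$.

**Upper bounds: the controller.** Fix $\varepsilon_0\in(0,1)$. Choose $\varepsilon\in(0,1)$ with $\varepsilon\operatorname{diam}\mathcal Z\le\varepsilon_0$ and use (3). Then fix $\beta>0$.

Partition $\mathcal W$ into Borel cells $\mathcal W_1,\dots,\mathcal W_J$ of diameter at most $\theta$, and pick $w^i\in\mathcal W_i$. Call a cell *null* if $P(\mathcal W_i)=0$. Write $\|\mu-\mu'\|_*:=\frac12\sum_i|\mu(\mathcal W_i)-\mu'(\mathcal W_i)|$. Let $\tau$ be the first time at which $w_t$ lies in a null cell.

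The controller simulates $x'_{t+1}=\hat f(z'_t)+w'_t$ from $z'_0\sim\nu$. When $w_t\in\mathcal W_i$, it sets $w'_t=w^i$ if the cell is null, and otherwise draws $w'_t$ from $P(\cdot\mid\mathcal W_i)$. Thus $\|w_t-w'_t\|\le\theta$. Through time $\tau$, the simulation uses the feedback $\pi$ of the regime. For the next $H$ steps, it uses the minimizing inputs that define $V_H(x'_{\tau+1})$.

Restricted to $\{\tau\ge t\}$, the law of $(z'_0,\dots,z'_t)$ is absolutely continuous with respect to the law of the stationary chain. Hence, in every environment, almost surely,
$$z'_t\in\operatorname{supp}\nu\qquad\text{for all }t\le\tau. \tag{5}$$

The real system uses the fallback for $n_0\ge J/\beta^4$ steps. It *accepts* if $\tau\ge n_0$ and the empirical error law $\widehat P$ satisfies $\|\widehat P-P\|_*\le\beta$. Otherwise, it keeps the fallback forever.

For the bound on $r_{\rm dep}$, set $A:=\infty$. For the bound on $r_{\rm iid}$, define the stopping time
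$$A:=\inf\Big\{t\ge n_0:\ \max_i\sum_{s=0}^tV(\hat f(z'_s)+w^i)>(\Phi(\nu)+\beta)(t+1)\Big\}.$$
Let $\zeta:=\min\{\tau,A\}$. After acceptance, the controller maintains $x_t=(1-\lambda_t)x'_t+\lambda_ty_t$ by Lemma 1, with $\lambda_{n_0}=1$ and
$$\lambda_{t+1}=\begin{cases}\max\{\varepsilon,\lambda_t/(1+\gamma)\},&t<\zeta,\\ \min\{1,(1+\gamma)\lambda_t\},&t\ge\zeta.\end{cases}$$
From time $\zeta+H$ on, it uses the fallback. If the simulation leaves $\mathcal C$ by that time, the remaining inputs are arbitrary.

By Lemma 1 and (5), a real exit requires all three of the following: acceptance, $\tau<\zeta+H$, and a simulated exit among $x'_{\tau+1},\dots,x'_{\tau+H}$.

**Upper bounds: performance.** Under $\mathbb P_P$, we have $\tau=\infty$ almost surely, and the simulation is the stationary ergodic chain. By the law of large numbers and Birkhoff's theorem, for large $n_0$ the controller accepts and $A=\infty$ with probability at least $1-\varepsilon_0$. On this event, $\|z_t-z'_t\|\le\varepsilon_0$ for $t\ge n_0+H$. The empirical measures of $(z'_t)$ converge weakly to $\nu$ almost surely. Hence the controller $\varepsilon_0$-realizes $\nu$.

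**Upper bounds: risk.** Take an environment in $\mathcal E(D,0)$ with $D\le\beta$. Define the $\mathcal F_0$-measurable event $G:=\{\|\mu_0-P\|_*\le3\beta\}$ and the average $\bar\mu:=n_0^{-1}\sum_{t<n_0}\mu_t$.

Acceptance outside $G$ forces $\|\widehat P-\bar\mu\|_*>\beta$. Orthogonality of martingale differences and the Cauchy–Schwarz inequality give $\mathbb E\|\widehat P-\bar\mu\|_*\le\sqrt{J/n_0}\le\beta^2$. Acceptance outside $G$ therefore has probability at most $\beta$.

On $G$, we have $\|\mu_t-P\|_*\le4\beta$ for all $t$. This number bounds both the conditional probability of the null cells and the total variation between the conditional law of $w'_t$ and $P$. Given the history through $x'_{\tau+1}$, the simulated exit thus has probability at most
$$V_H(x'_{\tau+1})+4H\beta\le V(x'_{\tau+1})+4H\beta. \tag{6}$$
By (5), $V(x'_{\tau+1})\le\Psi(\nu)$. Hence $\mathrm{Risk}_{D,0}\le\Psi(\nu)+(4H+1)\beta$ for $D\le\beta$.

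Now let $D=0$. On $G$, the event $A\le\tau<A+H$ has probability at most $4H\beta$. It remains to treat $n_0\le\tau<A$. Condition on $\mathcal F_0$, and let $\eta$ be the $\mu_0$-mass of the null cells. If $\eta=0$, no exit occurs. Otherwise $\mathbb E[\tau+1]=1/\eta$, and
$$\begin{aligned}\mathbb E\big[\mathbf 1_{\{n_0\le\tau<A\}}V(x'_{\tau+1})\big]&=\sum_{i\text{ null}}\mu_0(\mathcal W_i)\ \mathbb E\sum_{t=n_0}^{\min\{\tau,A-1\}}V(\hat f(z'_t)+w^i)\\&\le\eta\,(\Phi(\nu)+\beta)\,\mathbb E[\tau+1]=\Phi(\nu)+\beta.\end{aligned}$$
The inequality holds because the definition of $A$ bounds each inner sum by $(\Phi(\nu)+\beta)(\tau+1)$. Together with (6), this gives $\mathrm{Risk}_{0,0}\le\Phi(\nu)+(8H+2)\beta$.

Since $H$ does not depend on $\beta$, both upper bounds follow by letting $\beta\downarrow0$ and then $\varepsilon_0\downarrow0$. ∎

### B.2. Proof of Corollary 1

Let $S=\operatorname{supp}P$. Since $V$ is l.s.c., each of $\Phi(\nu)=0$ and $\Psi(\nu)=0$ is equivalent to
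$$\hat f(\operatorname{supp}\nu)+\mathcal W\subseteq\mathcal K_0(S). \tag{7}$$
By (2), condition (iii) implies (7). Conversely, stationarity and continuity show that $\hat f(\operatorname{supp}\nu)+S$ lies in the state projection of $\operatorname{supp}\nu$. Together with (7), induction gives $\operatorname{supp}\nu\subseteq\mathcal A_1^j$ for all $j\ge1$. Theorem 1 completes the proof. ∎

### B.3. Proof of Theorem 2

Say that a round *fails* if it reaches its recovery phase and at least $k$ of the $H$ errors in that phase fall outside its candidate. We count no further rounds after a failure.

The errors $w_{\tau_i}$ have pairwise distances greater than $\theta$, so at most $N$ rounds end. If no round fails, (a) and (b) give safety for all time. There are then at most $N+1$ rounds, each with at most $M+H$ undeployed steps. It remains to bound the failure probability of a fixed round $i\le N$.

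Condition on $\mathcal F_{s_i}$, with $s_i<\infty$. Write $\tau=\tau_i$ and $p_t:=\mu_t(\mathcal W\setminus\widehat{\mathcal W}_i)$. Since $e^p(1-p)\le1$, the process
$$E_t:=\prod_{s=s_i}^{t-1}e^{p_s}\,\mathbf 1_{\{w_s\in\widehat{\mathcal W}_i\}}$$
is a nonnegative supermartingale starting at one. Ville's inequality [17] states that such a process ever reaches $e^a$ with probability at most $e^{-a}$. On $\{\tau<\infty\}$, we have $E_\tau=e^\Lambda$ with $\Lambda:=\sum_{s=s_i}^{\tau-1}p_s$. Hence
$$\mathbb E\big[\Lambda^j\mathbf 1_{\{\tau<\infty\}}\big]\le j!\qquad\text{for all }j\in\mathbb N_0. \tag{8}$$

Let $\ell:=\min\{M,\lceil L^{-1/2}\rceil\}$, with $\ell=M$ if $L=0$. If the round reaches recovery, then $\tau-\ell\ge s_i$. Averaging (1) over $s=\tau-\ell,\dots,\tau-1$ gives
$$p_t\le q:=D+L(\ell+H)+\Lambda/\ell\qquad\text{for }\tau<t\le\tau+H.$$
The variable $q$ is $\mathcal F_\tau$-measurable. By successive conditioning, any $k$ specified recovery errors all fall outside the candidate with conditional probability at most $q^k$. A union bound, the binomial theorem, and (8) bound the failure probability by
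$$\binom Hk k!\,\Big(D+L(\ell+H)+\frac1\ell\Big)^k.$$

We may assume $H\sqrt L\le1$, since the theorem is otherwise trivial. Then $LH\le\sqrt L$, $L\ell\le2\sqrt L$, and $1/\ell\le\sqrt L+1/M$. The failure probability is therefore at most $[H(D+4\sqrt L+1/M)]^k$. Summing over $i\le N$ proves the claim. ∎

### B.4. Proof of Proposition 1

The proposed set is compact and lies in $\mathcal Z$ by convexity. Its state projection is $\mathcal K=(1-\varepsilon)\mathcal K_k(O)+\varepsilon\mathcal R$, which contains $\mathcal R$. Write any of its elements as $z=(1-\varepsilon)z'+\varepsilon(y,v)$ with $z'\in\mathcal A_k(O)$ and $(y,v)\in\mathcal A_{\mathcal R}$.

If $w\in\mathcal W$ is within $\theta$ of some $o\in O$, apply Lemma 1 with $\lambda=\lambda_+=\varepsilon$ and $x'_+=\hat f(z')+o\in\mathcal K_k(O)$. This proves (a).

For arbitrary $w\in\mathcal W$, take instead $x'_+=\hat f(z')+w\in\mathcal K_{k-1}(O)$. From there, the backup maintains $x=(1-\lambda)x'+\lambda y$ with $x'\in\mathcal K_i(O)$ and $y\in\mathcal R$, starting from $i=k-1$ and $\lambda=\varepsilon$. At each step, it picks $z'=(x',u')\in\mathcal A_i(O)$ and $(y,v)\in\mathcal A_{\mathcal R}$, applies $(1-\lambda)u'+\lambda v$, and observes the error $w$.

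- If $w$ is within $\theta$ of some $o\in O$, it sets $x'_+=\hat f(z')+o\in\mathcal K_i(O)$.
- Otherwise, it sets $x'_+=\hat f(z')+w\in\mathcal K_{i-1}(O)$ and lowers $i$ by one.

It then takes $\lambda_+=\min\{1,(1+\gamma)\lambda\}$. If the second case occurs at most $k-1$ times, then $i\ge0$ throughout. Thus $x'_+\in\mathcal C$, and Lemma 1 applies at every step. After $H$ steps we have $\lambda=1$, so $x\in\mathcal R$. This proves (b). ∎

### B.5. Proof of Theorem 3

**Exit probability from $\mathcal T$.** Let $Q$ be a probability measure with support $\mathcal W$. Set $g_{-1}^j:=0$. For $i\ge0$, set $g_i^0:=\mathbf 1_{\mathcal C^c}$ and
$$\begin{aligned}G_i^{j+1}(z)&:=\max\Big\{\tfrac12\int g_i^j(\hat f(z)+w)\,P(dw),\ \int g_{i-1}^j(\hat f(z)+w)\,Q(dw)\Big\},\\ g_i^{j+1}(x)&:=\max\Big\{\mathbf 1_{\mathcal C^c}(x),\ \min_{u\in\mathcal U}G_i^{j+1}(x,u)\Big\}.\end{aligned}$$
Induction on $j$ shows that these functions are l.s.c., that $\{g_i^j=0\}=\mathcal K_i^j$, and that $\mathcal Z\cap\{G_i^j=0\}=\mathcal A_i^j$.

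Suppose that $w_t,\dots,w_{t+j-1}$ have conditional law $(1-\eta)P+\eta Q$ with $\eta\le1/2$. This law dominates both $P/2$ and $\eta Q$. A second induction shows that, under any controller, one of $x_{t+1},\dots,x_{t+j}$ is unsafe with conditional probability at least $\eta^iG_i^j(z_t)$.

By compactness, we can fix $j\ge1$ with $\mathcal T\cap\mathcal A_{k+1}^j=\emptyset$. Then $c_0:=\min_{\mathcal T}G_{k+1}^j>0$.

**The environment.** Let $\eta:=\frac12\max\{D,\sqrt L,1/T\}$ and $\ell:=\lceil1/(2\eta)\rceil\le T$. Let $B_t$ be the event in the definition of $\varphi_T$. Split $\{0,\dots,T-1\}$ into $\lceil T/\ell\rceil\le2T/\ell$ blocks of at most $\ell$ consecutive times. Some block $I$, starting at a time $t_0$, satisfies
$$\sum_{t\in I}\mathbb P_P(B_t)\ge\frac{\varphi_T\ell}{2}\ge\frac{\varphi_T}{4\eta}.$$

Let the errors be independent with laws $(1-\eta_t)P+\eta_tQ$, where $\eta_t=\eta$ for $t\ge t_0$. For $t<t_0$, set $\eta_t=\max\{0,\eta-L(t_0-t)\}$ if $2\eta=\sqrt L$, and $\eta_t=0$ otherwise. This environment satisfies (1) in each case:

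- If $2\eta=\sqrt L$, then $\eta_t$ is $L$-Lipschitz in $t$.
- Otherwise, if $2\eta=D$, then $\eta_t$ varies by at most $D$.
- Otherwise $2\eta=1/T$, so $\ell=T$, $t_0=0$, and $\eta_t$ is constant.

For $t\in I$, we have $\sum_{s<t}\eta_s\le\frac18+\eta(\ell-1)\le\frac58$. With probability at least $3/8$, no error before $t$ is drawn from $Q$. Hence $\mathbb P(B_t)\ge\frac38\mathbb P_P(B_t)$.

**Summation.** The first exit time $T_e$ lies in at most $j$ of the intervals $(t,t+j]$. Therefore,
$$j\,\mathbb P(T_e<\infty)\ge\sum_{t\in I}\mathbb P(t<T_e\le t+j)\ge c_0\eta^{k+1}\sum_{t\in I}\mathbb P(B_t)\ge\frac{3c_0}{32}\,\varphi_T\,\eta^k.$$
The claim follows from $\eta\ge(D+\sqrt L+1/T)/6$. ∎

### B.6. Proof of Corollary 2

**Upper bound.** Choose $\varepsilon\in(0,1)$ with $\varepsilon\operatorname{diam}\mathcal Z\le\varepsilon_0$, and run the filter with the certificates of Proposition 1. The nominal controller simulates the regime from $z'_0\sim\nu$ using the observed errors. During each deployment, it follows the simulation by Lemma 1, lowering $\lambda$ from $1$ to $\varepsilon$. Its input is arbitrary if this becomes impossible.

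Under $\mathbb P_P$, almost surely $z'_t\in\mathcal A_k(S)\subseteq\mathcal A_k(O_i)$. The last set is convex and contains $\mathcal A_{\mathcal R}$. Every proposed pair therefore lies in $(1-\varepsilon)\mathcal A_k(O_i)+\varepsilon\mathcal A_{\mathcal R}$ and passes the filter unchanged.

By Theorem 2, some deployment lasts forever with $\mathbb P_P$-probability at least $1-N(H/M)^k$. The controller thus $\varepsilon_0$-realizes $\nu$ for all large $M$. Letting $M\to\infty$ in Theorem 2 gives
$$r(\nu;D,L,\varepsilon_0)\le N(4H)^k(D+\sqrt L)^k.$$

**Lower bound.** Choose a closed ball that is centered at a point of $\operatorname{supp}\nu$ and misses $\mathcal A_{k+1}(S)$. Let $\mathcal T$ be its intersection with $\mathcal Z$. Let $\chi$ be a Lipschitz function with values in $[0,1]$, supported in the ball, with $a:=\int\chi\,d\nu>0$. Suppose that $\varepsilon_0\le1/4$ and $\varepsilon_0\max\{1,\operatorname{Lip}\chi\}\le a/2$.

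Take a controller that $\varepsilon_0$-realizes $\nu$. If its risk is at least $1/4$, the claim holds because $D+\sqrt L\le2$. Otherwise, with $\mathbb P_P$-probability at least $1/2$, it stays safe and visits $\mathcal T$ with lower frequency at least $a/2$. Fatou's lemma gives $\liminf_T\varphi_T\ge a/4$. Applying Theorem 3 and letting $T\to\infty$ completes the proof. ∎
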